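\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Move the center and stay Euclidean:\\ A short convergence proof for reparametrized NNLS}
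\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a diagonal linear network preserves the signs of its weights, so it can serve as an unconstrained solver for non-negative least squares (NNLS). Chou, Maly, Mayrink Verdun, da Costa, and Mirandola proved that, for every depth $L\ge2$ and every positive initialization, this flow converges to an NNLS solution with loss gap $\mathcal O(1/t)$. The existing proofs construct a Bregman divergence and then study it at infinity and at the boundary of the orthant. We give a proof that needs no divergence. It rests on one observation: the classical Euclidean distance inequality for convex gradient flows holds for this non-convex flow as well, once the reference point is rescaled entry by entry. Global existence, the rate, and convergence of the trajectory follow in a few lines, for all depths at once. The same estimate covers the accelerated flow and, together with a sign argument, improves the rate to the optimal $\mathcal O(t^{-L/(L-1)})$.
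\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

When many parameter values fit the data equally well, the training algorithm decides which of them is returned. This implicit bias is best understood in factorized linear models, where gradient methods started near the origin favor low-rank or sparse solutions \citep{gunasekar2017,woodworth2020,chou2023more}. \citet{chou2025} turned one such bias, the preservation of signs, into a method for \emph{non-negative least squares}. For $\A\in\R^{M\times N}$ and $\bb\in\R^M$, the task is to find
\begin{equation}\label{eq:NNLS}
\x_+\in S_+:=\argmin_{\z\ge\zero}\ \ell(\z),
\qquad\text{where}\qquad
\ell(\z):=\tfrac12\|\A\z-\bb\|_2^2. \tag{NNLS}
\end{equation}
The set $S_+$ is non-empty because the finitely generated cone $\{\A\z:\z\ge\zero\}$ is closed. Classical solvers handle the constraint by active sets \citep{lawson1995}, barriers, or projections. The alternative is to substitute an entry-wise power $\xt=\x^{\odot L}$, with $L\ge2$, and to run plain gradient flow on the \emph{reparametrized loss} $\Loss(\x):=\frac1L\ell(\x^{\odot L})$:
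\begin{equation}\label{eq:flow}
\x'(t)=-\nabla\Loss(\x(t))=-\x(t)^{\odot(L-1)}\odot\nabla\ell(\xt(t)),
\qquad \x(0)=\x_0>\zero.
\end{equation}
Although $\Loss$ is in general not convex, the main theorem of \citet{chou2025} says that $\xt(t)$ always converges to a point of $S_+$, with loss gap $\mathcal O(1/t)$.

Their proof views $\xt$ as a mirror flow and follows a Bregman divergence along it. So do the shortest arguments we know of, those of \citet{alvarez2004} and, for consistent systems, \citet{chou2023more}. Much of the work in these proofs goes into showing that the divergence behaves enough like a distance. In this paper we use the Euclidean distance in the variable $\x$ itself, and that work disappears. Appendix~\ref{sec:related} discusses the literature further.

\begin{remark}
Consider the overparametrized loss $\ell(\x^{(1)}\odot\cdots\odot\x^{(L)})$ of a diagonal linear network with $L$ layers. If $\x$ solves \eqref{eq:flow}, then $(\x,\dots,\x)$ is a gradient flow of this loss. Our results on \eqref{eq:flow} therefore also describe such networks when all layers start at $\x_0$.
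\end{remark}

\subsection{Contribution and Outline}

Our main contribution is a proof of a known theorem. The other results show what else the same estimate gives.
\begin{itemize}
\item We prove the convergence theorem of \citet{chou2025} in full, with an explicit constant, from a single Euclidean inequality; see Theorem~\ref{thm:main} and Lemma~\ref{lem:key}. The proof uses only the convexity of $\ell$, the monotonicity of $r\mapsto r^{1-L}$, the basic existence theory of ODEs, and the Bolzano--Weierstrass theorem.
\item We recover their $\mathcal O(1/t^2)$ rate for the accelerated flow and their description of the limit point; see Theorems~\ref{thm:acc} and~\ref{thm:bias}.
\item We show that the loss gap of \eqref{eq:flow} is in fact $\mathcal O(t^{-L/(L-1)})$ for every $\A$ and $\bb$, and that this exponent is optimal; see Theorem~\ref{thm:sharp}.
\end{itemize}
Section~\ref{sec:results} states the results and Section~\ref{sec:conclusion} concludes. The proof of the main theorem is complete in Section~\ref{sec:GF} and depends on nothing after it. The remaining proofs are in the appendix. We do not treat the separate discrete-time theorem of \citet{chou2025}.

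\subsection{Notation}

Vectors are bold, and $x_i$ is the $i$-th entry of $\x$. Products $\x\odot\y$, powers $\x^{\odot p}$, scalar functions of vectors, and inequalities between vectors are all understood entry-wise. The vectors $\zero$ and $\one$ have all entries equal to $0$ and $1$. The exponent $L\ge2$ is fixed throughout. It need not be an integer, provided that $\x^{\odot L}$ is then read as $|\x|^{\odot L}$ outside the orthant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{THEORETICAL RESULTS}\label{sec:results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first prove the main theorem (Section~\ref{sec:GF}). We then turn to acceleration (Section~\ref{sec:acc}), the optimal exponent (Section~\ref{sec:sharp}), and the choice of the limit (Section~\ref{sec:bias}).

\subsection{Convergence rate of gradient flow}\label{sec:GF}

The following theorem makes no assumption on the data. In particular, $\A\z=\bb$ may have no solution, and $S_+$ may be unbounded or lie in the boundary of the orthant.

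\begin{theorem}[{\citealp[Theorem 2.1]{chou2025}}]\label{thm:main}
For all $L\ge2$, $\A\in\R^{M\times N}$, $\bb\in\R^M$, and $\x_0>\zero$, the solution of \eqref{eq:flow} exists on $[0,\infty)$, and $\xt(t)=\x(t)^{\odot L}$ converges to a point $\xt_\infty\in S_+$. For every $\x_+\in S_+$ and $t>0$,
\begin{equation}\label{eq:rate}
\ell(\xt(t))-\ell(\x_+)\le\frac Ct,
\qquad
C=\tfrac12\big\|\x_0-\x_+\odot\x_0^{\odot(1-L)}\big\|_2^2 .
\end{equation}
\end{theorem}

The loss gap in \eqref{eq:rate} is the same for all $\x_+\in S_+$. One may therefore minimize $C$ over $S_+$, which gives a constant determined by $\A$, $\bb$, and $\x_0$.

Let $[0,T)$ be the maximal interval of existence of \eqref{eq:flow}. On it we have $\x>\zero$, because each entry solves a linear equation $x_i'=a_i(t)x_i$ with $a_i$ continuous. Moreover, $\ell(\xt)=L\,\Loss(\x)$ is non-increasing, because $\x$ is a gradient flow of $\Loss$.

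\begin{lemma}\label{lem:key}
Let $\z\ge\zero$ and $0\le s\le t<T$, and put $\w=\z\odot\x(s)^{\odot(1-L)}$. Then
\begin{equation}\label{eq:key}
\|\x(t)-\w\|_2^2+2(t-s)\big(\ell(\xt(t))-\ell(\z)\big)\le\|\x(s)-\w\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the convexity of $\ell$ and by \eqref{eq:flow}, at every time
\[
\ell(\xt)-\ell(\z)\le\langle\nabla\ell(\xt),\xt-\z\rangle=\sum_i\big(z_ix_i^{1-L}-x_i\big)x_i' .
\]
Integrate over $[s,t]$. The left side gives at least $(t-s)(\ell(\xt(t))-\ell(\z))$. The right side gives
\begin{equation}\label{eq:freeze}
\sum_i\int_{x_i(s)}^{x_i(t)}\big(z_ir^{1-L}-r\big)\,dr
\le\sum_i\int_{x_i(s)}^{x_i(t)}(w_i-r)\,dr
=\tfrac12\|\x(s)-\w\|_2^2-\tfrac12\|\x(t)-\w\|_2^2 .
\end{equation}
The inequality holds for either order of the endpoints, since $z_ir^{1-L}\le w_i$ for $r\ge x_i(s)$ and $z_ir^{1-L}\ge w_i$ for $0<r\le x_i(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
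Take $s=0$ and $\z=\x_+$ in \eqref{eq:key}. Both terms on the left are non-negative, so each is at most $2C$. The first term shows that $\x$ is bounded, hence $T=\infty$. The second term gives \eqref{eq:rate}.

Choose $s_k\to\infty$ such that $\x(s_k)$ converges to some $\y\ge\zero$. By \eqref{eq:rate}, the point $\z=\y^{\odot L}$ lies in $S_+$. The centers $\w_k=\y^{\odot L}\odot\x(s_k)^{\odot(1-L)}$ also converge to $\y$: in the entries with $y_i>0$ this holds by continuity, and the other entries are zero. By \eqref{eq:key},
\[
\sup_{t\ge s_k}\|\x(t)-\y\|_2\le\|\x(s_k)-\w_k\|_2+\|\w_k-\y\|_2\longrightarrow0 .
\]
Thus $\x(t)\to\y$ and $\xt(t)\to\z\in S_+$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
Two steps above are standard. The first display in the proof of Lemma~\ref{lem:key} is the usual mirror flow computation \citep[Eq.~(24)]{alvarez2004}, written in the variable $\x$. Restarting at a cluster point is the classical device of \citet{opial1967} and \citet{bruck1975}. Earlier proofs connect these two steps by finding a potential $F$, logarithmic for $L=2$ and a power for $L>2$, and checking that its Bregman divergence $D_F$ has four properties:
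\begin{enumerate}
\item[(i)] $D_F\ge0$;
\item[(ii)] the sublevel sets of $D_F(\z,\cdot)$ are bounded;
\item[(iii)] $\xt_k\to\z$ implies $D_F(\z,\xt_k)\to0$;
\item[(iv)] $D_F(\z,\xt_k)\to0$ implies $\xt_k\to\z$.
\end{enumerate}
The last two are needed for $\z$ on the boundary of the orthant, where $\nabla F$ is singular. The new step is the one-line estimate \eqref{eq:freeze}. It replaces the potential and all four properties, and the singular integral is never evaluated.
\end{remark}

\begin{remark}[Why the center moves]
For $L=1$ one has $\w=\z$, and \eqref{eq:key} is the integrated evolution variational inequality of a convex gradient flow \citep{ambrosio2008}. For $L\ge2$ the obvious center $\z^{\odot1/L}$ does not work in general. Take $L=2$, $\A=(1\ \ 1)$, $\bb=1$, and $\z=(1,0)\in S_+$. The time derivative of $\frac12\|\x-\z^{\odot1/2}\|_2^2$ is $(1-\|\x\|_2^2)(\|\x\|_2^2-x_1)$, which is positive at $\x=(\frac14,\frac12)$.
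\end{remark}

\subsection{Convergence rate of the accelerated flow}\label{sec:acc}

Estimate \eqref{eq:freeze} involves only the endpoints of a positive curve, so it applies to other dynamics too.

\begin{theorem}[{cf.\ \citealp[Section 2.2]{chou2025}}]\label{thm:acc}
Put $q=2-\frac2L$, and suppose that $(\bxi,\xt)$ is continuous on $[0,\infty)$ and solves
\begin{equation}\label{eq:acc}
\bxi'=-\frac t2\,\bxi^{\odot q}\odot\nabla\ell(\xt),
\qquad
\xt'=\frac2t(\bxi-\xt) \tag{ACC}
\end{equation}
for $t>0$, with $\bxi(0)=\xt(0)=\x_0^{\odot L}$ and $\x_0>\zero$. Then $\ell(\xt(t))-\ell(\x_+)\le4LC/t^2$ for all $t>0$ and $\x_+\in S_+$, where $C$ is the constant in \eqref{eq:rate}.
\end{theorem}

\begin{proof}[Proof sketch]
Differentiate $t^2$ times the loss gap and apply \eqref{eq:freeze} to the curve $\bxi^{\odot1/L}$. Appendix~\ref{sec:proofacc} has the computation.
\end{proof}

\subsection{Optimal exponent for gradient flow}\label{sec:sharp}

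We return to \eqref{eq:flow}. For $\z=\xt_\infty$, the right side of \eqref{eq:key} tends to zero as $s\to\infty$. Quantifying this improves the rate.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, there is a constant $C'$, depending on $\A$, $\bb$, $\x_0$, and $L$, such that
\[
\ell(\xt(t))-\ell(\xt_\infty)+\|\xt(t)-\xt_\infty\|_2^2\le C'\,t^{-\frac{L}{L-1}}
\qquad\text{for all }t>0 .
\]
For neither the loss gap nor the squared distance can the exponent be improved in general.
\end{theorem}

\begin{proof}[Proof sketch]
Increments of $\xt$ have the signs of vectors in the range of $\A^\top$. This bounds the distance to the limit in terms of the loss gap. Lemma~\ref{lem:key} with $s=t/2$ then gives a recursion for the gap. The full proof is in Appendix~\ref{sec:proofsharp}.
\end{proof}

For $L=2$, the plain flow thus already has the order $1/t^2$ that Theorem~\ref{thm:acc} guarantees for the accelerated one. Unlike $C$, however, $C'$ involves a condition number of $\A$, which can be very large.

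\subsection{Implicit bias and sparse recovery}\label{sec:bias}

In their appendix, \citet{chou2025} combine Theorem~\ref{thm:main} with a bound on the $\ell_1$-norm of the limit, which they use for sparse recovery. We prove it too, so that this longer form of the theorem is covered.

\begin{theorem}[{\citealp[Theorem C.1]{chou2025}}]\label{thm:bias}
Write $Q_+=\min_{\z\in S_+}\|\z\|_1$ and fix $\varepsilon>0$. The limit in Theorem~\ref{thm:main} obeys $\|\xt_\infty\|_1\le Q_++\varepsilon$ whenever $\x_0=\alpha\one$ with
\[
0<\alpha\le
\begin{cases}
\exp\Big(-\frac12-\frac{Q_+^2+Ne^{-1}}{2\varepsilon}\Big)&\text{for }L=2,\\[6pt]
\Big(\frac{2\varepsilon}{L(Q_++N+\varepsilon)}\Big)^{\frac1{L-2}}&\text{for }L>2.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof sketch]
The vector $\x^{\odot(1-L)}\odot\x'$ is orthogonal to the kernel of $\A$, hence to the difference of any two solutions. We integrate this relation and let $t\to\infty$. Appendix~\ref{sec:proofbias} gives the details and also identifies $\xt_\infty$ as a Bregman projection.
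\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Each NNLS solution and each time $s$ determine a Euclidean ball that the reparametrized flow never leaves after time $s$. The ball at $s=0$ gives boundedness, and its radius gives the constant in the rate. The balls attached to a cluster point shrink to that point, which gives convergence. Section~\ref{sec:GF} never uses that $\ell$ is quadratic, so it applies to any convex loss with a locally Lipschitz gradient that attains its minimum on the orthant. A natural next question is whether a discrete version of Lemma~\ref{lem:key} shortens the analysis of gradient descent in the same way.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

Appendix~\ref{sec:related} places the results in the literature. Appendices~\ref{sec:proofacc}, \ref{sec:proofsharp}, and~\ref{sec:proofbias} prove Theorems~\ref{thm:acc}, \ref{thm:sharp}, and~\ref{thm:bias}. None of this material is needed for Theorem~\ref{thm:main}.

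%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{RELATED WORK --- EXTENDED}\label{sec:related}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Related work --- Convergence of reparametrized flows}

The dynamics of $\xt$ were studied in optimization well before they appeared in learning theory \citep{bolte2003,alvarez2004}. For gradient flows in Hessian metrics, \citet{alvarez2004} prove well-posedness, the $\mathcal O(1/t)$ rate, and convergence of the trajectory when the potential is a Bregman function. That hypothesis is essentially the list in Remark~\ref{rem:compare}, and it has to be verified for the potential at hand. \citet{amid2020} and \citet{li2022} relate reparametrized gradient flows to such mirror flows, and \citet{chou2023induce} treat general entry-wise reparametrizations.

The closest direct argument is that of \citet[Theorem 2.2]{chou2023more}, which assumes that $\A\z=\bb$ has a non-negative solution. It derives the rate, then boundedness, then convergence through a cluster point, each from a property of $D_F$. \citet{chou2025} remove the assumption by means of a projection lemma and a second Lyapunov function. For entropic mirror descent, \citet{malitsky2025} obtain properties (ii) and (iv) from a generalized Pinsker inequality.

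\citet{bhaya2026} also use Euclidean distances in the parameters, with a fixed center. Their $\mathcal O(1/t)$ bound in that distance assumes geodesic convexity, which here means that $\Loss$ is convex on the orthant. Their global discrete-time result for the square parametrization and general convex $\ell$ uses the Kullback--Leibler divergence instead. Lemma~\ref{lem:key} needs no convexity of $\Loss$, and we are not aware of an earlier occurrence of it.

\subsection{Related work --- Rates at the boundary}

\citet{alvarez2004} give refined rates when the solution is unique. For discrete Bregman methods, \citet{azizian2022} show that the rate at a boundary solution is governed by the local growth of the divergence. The exponent in Theorem~\ref{thm:sharp} is the one their theory associates with Tsallis potentials, under a second-order condition that isolates the solution. Lemma~\ref{lem:sign} makes such a condition unnecessary for NNLS. The compactness argument over sign patterns in its proof is the one behind the scaled projection bounds of \citet{stewart1989}; see also \citet{todd1990}. \citet{wind2023} have used the associated condition number for diagonal networks of the form $\x^{\odot L}-\y^{\odot L}$.

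%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROOF OF THEOREM \ref{thm:acc}}\label{sec:proofacc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We follow the energy computation of \citet{krichene2015} and \citet{chou2025}, with \eqref{eq:freeze} in place of the divergence.

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Since $q\ge1$, each $\xi_i$ solves a linear homogeneous equation with a continuous coefficient, so $\bxi>\zero$. Put $\y=\bxi^{\odot1/L}$ and $\z=\x_+$. Then $\y(0)=\x_0$, and the first equation in \eqref{eq:acc} reads $t\nabla\ell(\xt)=-2L\,\y^{\odot(1-L)}\odot\y'$. By the second equation and convexity,
\begin{align*}
\frac{d}{dt}\Big[t^2\big(\ell(\xt)-\ell(\z)\big)\Big]
&=2t\big(\ell(\xt)-\ell(\z)\big)+2t\langle\nabla\ell(\xt),\bxi-\xt\rangle\\
&\le2t\langle\nabla\ell(\xt),\bxi-\z\rangle
=4L\sum_i\big(z_iy_i^{1-L}-y_i\big)y_i' .
\end{align*}
Integrate over $[0,t]$ and apply \eqref{eq:freeze} to $\y$ with $s=0$. The right side integrates to at most $4LC$.
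\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROOF OF THEOREM \ref{thm:sharp}}\label{sec:proofsharp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $\x$ solves \eqref{eq:flow}, and we write $\p=\xt_\infty$ and $E(t)=\ell(\xt(t))-\ell(\p)$. We need two facts specific to least squares. First, the optimality of $\p$ gives $\langle\nabla\ell(\p),\z-\p\rangle\ge0$ for $\z\ge\zero$. Expanding the square, we get
\begin{equation}\label{eq:growth}
\ell(\z)-\ell(\p)\ge\tfrac12\|\A(\z-\p)\|_2^2\qquad\text{for all }\z\ge\zero .
\end{equation}
Second, let $\psi(r)=\int_1^r\rho^{1-L}\,d\rho$ for $r>0$. Dividing \eqref{eq:flow} by $\x^{\odot(L-1)}$ and integrating yields
\begin{equation}\label{eq:range}
\psi(\x(t))-\psi(\x(s))=-\A^\top\int_s^t\big(\A\xt(\tau)-\bb\big)\,d\tau
\qquad\text{for all }s,t\ge0 .
\end{equation}

\begin{lemma}\label{lem:sign}
There is a constant $\kappa$, depending only on $\A$, such that $\|\xt(t)-\p\|_2^2\le2\kappa^2E(t)$ for all $t\ge0$.
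\end{lemma}

\begin{proof}
The set $K=\{\sign(\A^\top\blam)\odot\cc:\blam\in\R^M,\ \cc\ge\zero\}$, with $\sign(0)=0$, is a finite union of closed cones. If $\vv=\sign(\A^\top\blam)\odot\cc$ is non-zero, then
\[
\langle\blam,\A\vv\rangle=\sum_i|(\A^\top\blam)_i|\,c_i>0,
\]
so $\A\vv\ne\zero$. The unit vectors in $K$ form a compact set. Hence there is a $\kappa$ with $\|\vv\|_2\le\kappa\|\A\vv\|_2$ on $K$.

Both $\psi$ and $r\mapsto r^L$ are strictly increasing. Therefore $\xt(t)-\xt(s)$ has the same signs as the vector in \eqref{eq:range}, and it belongs to $K$. Letting $s\to\infty$ gives $\xt(t)-\p\in K$. Now apply \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\z=\p$, the right side of \eqref{eq:key} equals
\[
\sum_i\frac{(\tilde x_i(s)-p_i)^2}{x_i(s)^{2L-2}} .
\]
If $p_i=0$, the $i$-th term is exactly $|\tilde x_i(s)-p_i|^{2/L}$. If $p_i>0$, then $x_i$ is bounded above and away from zero on $[0,\infty)$, so the term is at most a constant times $|\tilde x_i(s)-p_i|^{2/L}$. By Lemma~\ref{lem:sign}, the sum is at most $c\,E(s)^{1/L}$ with $c$ independent of $s$. Taking $s=t/2$ in \eqref{eq:key}, we obtain
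\[
t\,E(t)\le c\,E(t/2)^{1/L}.
\]
Let $\beta=L/(L-1)$, so that $\beta-1=\beta/L$. Fix $\tau>0$ and put $m=\max_{0\le t\le\tau}t^\beta E(t)$. Multiplying the last inequality by $t^{\beta/L}$ and maximizing over $[0,\tau]$ gives $m\le c\,(2^\beta m)^{1/L}$. Thus $m\le(2^{\beta/L}c)^\beta$ for every $\tau$. This bounds $E(t)$ as claimed, and Lemma~\ref{lem:sign} then bounds the squared distance.

For optimality, take $M=N=1$, $\A=1$, and $\bb=0$. The flow is $x'=-x^{2L-1}$, its limit is $0$, and
\[
2E(t)=\tilde x(t)^2=\big(x_0^{2-2L}+(2L-2)t\big)^{-\frac{L}{L-1}} .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROOF OF THEOREM \ref{thm:bias}}\label{sec:proofbias}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We keep the notation of Appendix~\ref{sec:proofsharp}. The argument is the standard orthogonality relation for mirror flows, followed by scalar estimates like those of \citet{chou2023more,chou2025}.

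Let $\z\in S_+$. By \eqref{eq:growth} we have $\A(\z-\p)=\zero$, so $\z-\p$ is orthogonal to the vectors in \eqref{eq:range}. Consequently,
\begin{equation}\label{eq:orth}
\big\langle\z-\xt(t),\psi(\x(t))-\psi(\x_0)\big\rangle
=\big\langle\p-\xt(t),\psi(\x(t))-\psi(\x_0)\big\rangle\longrightarrow0
\qquad(t\to\infty).
\end{equation}
The limit holds entry by entry: by continuity if $p_i>0$, and because $r^L\psi(r)\to0$ as $r\to0$ if $p_i=0$.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Choose $\z\in S_+$ with $\|\z\|_1=Q_+$, and put $\Delta=\|\p\|_1-Q_+\ge0$. For $\x_0=\alpha\one$, relation \eqref{eq:orth} becomes
\begin{equation}\label{eq:gap}
-\psi(\alpha)\,\Delta=\lim_{t\to\infty}\sum_i\big(z_i-x_i(t)^L\big)\,\psi(x_i(t)).
\end{equation}

If $L=2$, then $2\psi(r)=\log u$ with $u=r^2$. The product $(z_i-u)\log u$ is at most $-u\log u\le e^{-1}$ for $u\le1$, at most $z_i^2$ for $1<u\le z_i$, and negative otherwise. Hence \eqref{eq:gap} gives
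\[
2\log(1/\alpha)\,\Delta\le Q_+^2+Ne^{-1}.
\]

If $L>2$, then $(L-2)\psi(r)=1-r^{2-L}$. The product $(z_i-r^L)(1-r^{2-L})$ is at most $r^2\le1$ for $r\le1$, and at most $z_i$ for $r>1$. Hence \eqref{eq:gap} gives
\[
(\alpha^{2-L}-1)\,\Delta\le Q_++N .
\]

In both cases, the assumption on $\alpha$ makes the coefficient of $\Delta$ at least $1/\varepsilon$ times the right side. Therefore $\Delta\le\varepsilon$.
\end{proof}

\begin{remark}
The statements that \citet{chou2025} phrase through their divergence $D_F$ follow as well, for any $\x_0>\zero$. Define
\[
H(\z)=\sum_i\int_{\tilde x_i(0)}^{z_i}\big(\psi(u^{1/L})-\psi(x_i(0))\big)\,du .
\]
This function is convex and continuous on the closed orthant. It equals $\frac12D_F(\z,\xt(0))$, since both vanish to first order at $\xt(0)$ and both have Hessian $\frac1L\diag(\z^{\odot(2/L-2)})$. For $\z\in S_+$, convexity and \eqref{eq:orth} give
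\[
H(\z)\ge H(\xt(t))+\big\langle\z-\xt(t),\psi(\x(t))-\psi(\x_0)\big\rangle\longrightarrow H(\p).
\]
Thus $\xt_\infty$ minimizes $D_F(\cdot,\xt(0))$ over $S_+$.

Their constants are also recovered. The $i$-th integrand on the left of \eqref{eq:freeze} is positive for $r<z_i^{1/L}$ and negative for $r>z_i^{1/L}$. For $s=0$, that sum is therefore at most its value with upper limits $z_i^{1/L}$, which is $H(\z)$ by integration by parts. So $C$ may be replaced by $\frac12D_F(\x_+,\xt(0))$ in Theorems~\ref{thm:main} and~\ref{thm:acc}.
\end{remark}

\end{document}
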